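# Planning with Iterated Quantiles: The optimal simulation cost for every horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte Carlo planning in Markov decision processes with arbitrary state spaces, when the expectation in the Bellman equation is replaced by a quantile. Sparse sampling estimates the value of an $H$-stage problem to accuracy $\varepsilon$ with about $\varepsilon^{-2H}$ simulator calls. Multilevel methods remove this growth for Lipschitz functions of expectations, but their guarantees cover only a single quantile stage. We determine the optimal cost for every fixed $H$, up to a constant factor, in terms of two exponents per stage that bound the probability mass near the quantile. With densities bounded above and below, the cost is $\Theta(\varepsilon^{-2}\ln^{2H-2}(1/\varepsilon)\ln(1/\delta))$ at confidence $1-\delta$. With no upper bound on the mass, it is $\Theta(\varepsilon^{-2H}\ln(1/\delta))$. For discounted problems, we show that the cost is polynomial in $1/\varepsilon$ exactly when the two exponents agree. Otherwise it is quasi-polynomial, and we find the leading constant of its logarithm.

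## 1 Introduction

In Monte Carlo planning, a learner has a simulator of a Markov decision process (MDP) and must estimate the optimal value of one given state. The sparse sampling algorithm of Kearns, Mansour and Ng [1] does so at a cost independent of the size of the state space. It draws about $\varepsilon^{-2}$ successors at every node of a look-ahead tree, so the exponent of $1/\varepsilon$ grows linearly with the horizon. The same growth appears in general nested Monte Carlo estimation [2].

A basic question is whether this growth is necessary. When every stage applies a Lipschitz function to a conditional expectation, it is not: multilevel Monte Carlo [3] gives cost $\varepsilon^{-2-o(1)}$ at every fixed depth [4]. See [5, 6] for recent extensions. For discounted problems, a cost polynomial in $1/\varepsilon$ is known under entropy regularization [7].

In this work, we take up the question for *iterated quantiles*, where each stage computes a quantile of the next stage's value. This recursion defines dynamic quantile preferences in economics [8] and the time-consistent version of value-at-risk in finance [9]. A quantile is defined through an indicator function, so the Lipschitz theory does not apply.

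Earlier work treats one discontinuous stage on top of a conditional expectation. The cost of estimating the probability that a conditional expectation exceeds a threshold was reduced from $\varepsilon^{-3}$ [10] to $\varepsilon^{-5/2}$ [11], and then to $\varepsilon^{-2}\ln^2(1/\varepsilon)$ by Giles and Haji-Ali [12], who also propose a root-finding scheme for the quantile. Haji-Ali, Spence and Teckentrup [13] extend that method to general hierarchies of approximations. For the quantile, Crépey et al. [14] prove the bound $\varepsilon^{-2}\ln^{5/2}(1/\varepsilon)$. Wang et al. [15] study the same task in infinite-armed bandits and report the rate $\varepsilon^{-5/2}$, up to logarithms, under assumptions that control the density only within about $\sqrt\varepsilon$ of the quantile. To the best of our knowledge, the optimal cost of a recursion with several quantile stages was open.

We give matching lower and upper bounds for every fixed horizon, including the power of the logarithm. Both are expressed through a quantity that we call the bottleneck exponent. We also determine when discounted planning has polynomial cost. Table 1 lists some special cases.

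Our algorithm builds on successive elimination [16], on the refinement of near-threshold samples in [11, 12, 13], and on the unbiased estimator of Blanchet and Glynn [17]. We use the last of these to turn a comparison that is right with probability $3/4$ into one that is exactly right in expectation. This lets stages be composed without losing logarithmic factors. The lower bound embeds a broadcast process on a tree [18] in the MDP.

## 2 Problem Formulation

We consider an MDP with a measurable state space, $K$ actions, and rewards $r_d(s,a)\in[-1,1]$, where $d=1,2,\dots$ is the stage. The learner knows the state space and the rewards, but not the transition kernels $P_d$. One *call* to the simulator takes any triple $(d,s,a)$ and returns an independent draw from $P_d(\cdot\mid s,a)$.

Fix $\alpha\in(0,1)$ and write $q(X)=\inf\{y:\mathbb P(X\le y)\ge\alpha\}$. The values are defined by

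$$V_d(s)=\max_a\big\{r_d(s,a)+\gamma\, q\big(V_{d+1}(s')\big)\big\},\qquad s'\sim P_d(\cdot\mid s,a).\tag{1}$$

In the *finite-horizon* problem, $\gamma=1$, there are $H$ stages, and $V_{H+1}$ is a known terminal reward in $[-1,1]$. In the *discounted* problem, $\gamma\in(0,1)$ and nothing depends on $d$. The right side of (1) is then a contraction in the supremum norm, and $V$ is its unique bounded fixed point.

A quantile that lies next to a gap in the support is unstable, so some regularity is needed.

**Definition 1** (Regularity). Let $\kappa>0$, $0\le\lambda\le\kappa$ and $\Lambda\ge1$. A random variable $X$ with $q=q(X)$ is *$(\kappa,\lambda,\Lambda)$-regular* if, for all $h\in(0,1]$,

$$\mathbb P(X\le q-h)\le\alpha-h^\kappa/\Lambda,\qquad \mathbb P(X\le q+h)\ge\alpha+h^\kappa/\Lambda,\tag{2}$$

$$\mathbb P(|X-q|\le h)\le\Lambda h^\lambda.\tag{3}$$

Condition (3) is vacuous when $\lambda=0$, and it holds automatically for $h>1$.

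The finite-horizon class with parameters $(\kappa_d,\lambda_d)_{d\le H}$ and $\Lambda$ consists of all MDPs in which $V_{d+1}(s')$ is $(\kappa_d,\lambda_d,\Lambda)$-regular for every $(d,s,a)$. The discounted class is defined in the same way with one pair $(\kappa,\lambda)$. The learner knows these parameters.

An algorithm is *$(\varepsilon,\delta)$-correct* if, for every MDP in the class and every initial state $s$, it outputs a number within $\varepsilon$ of $V_1(s)$ with probability at least $1-\delta$. Let $N^*(\varepsilon,\delta)$ be the infimum, over such algorithms, of the worst-case expected number of calls.

Throughout, $\varepsilon\le1/2$, $\delta\le1/16$ and $L=\ln(1/\varepsilon)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on $\alpha$, $K$, $\Lambda$, the exponents, and $H$ or $\gamma$. They never depend on $\varepsilon$, $\delta$ or the state space.

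**Table 1.** Optimal finite-horizon cost of some classes, for large enough $\Lambda$, omitting the factor $\ln(1/\delta)$.

| Sufficient condition on the density near each quantile | $\kappa$ | $\lambda$ | Cost for the class |
|---|---|---|---|
| Bounded above and below | $1$ | $1$ | $\varepsilon^{-2}L^{2H-2}$ |
| Bounded below, with bounded $p$-norm, $1<p<\infty$ | $1$ | $1-1/p$ | $\varepsilon^{-2-2(H-1)/p}$ |
| Bounded below | $1$ | $0$ | $\varepsilon^{-2H}$ |
| Of order $\lvert y-q\rvert^{\kappa-1}$ | $\kappa$ | $\kappa$ | $\varepsilon^{-2\kappa}L^{2H-2}$ |

## 3 Lower Bound

The finite-horizon bound is stated in terms of two quantities, which we now define.

**Definition 2** (Stage exponent). The exponent of stage $d$ is
$$B_d:=\kappa_d+\sum_{i<d}(\kappa_i-\lambda_i).$$

To interpret this, note that a window of width $\varepsilon$ around a stage-$i$ quantile can hold mass $\varepsilon^{\lambda_i}$, and this mass must be divided between the two sides to within $\varepsilon^{\kappa_i}$. About $\varepsilon^{-2(\kappa_i-\lambda_i)}$ states from the window must therefore be evaluated to full accuracy. Doing so at every stage before $d$, and then locating the stage-$d$ quantiles, takes $\varepsilon^{-2B_d}$ calls.

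**Definition 3** (Bottleneck exponent). The bottleneck exponent and its multiplicity are
$$b:=\max_{d\le H}B_d,\qquad m:=\#\{d\le H:B_d=b\}.$$

**Theorem 1.** *There is a $\Lambda_0$, depending only on $\alpha$ and the exponents, such that for $\Lambda\ge\Lambda_0$ and $\varepsilon\le2^{-H-1}$, the finite-horizon class satisfies*
$$N^*(\varepsilon,\delta)\gtrsim\varepsilon^{-2b}L^{2(m-1)}\ln(1/\delta).$$

The proof is in Appendix A.1. In the hard instances, each state carries a hidden sign that slightly biases the signs of its successors. The bias is spread over successors whose values lie at many different distances from the quantile. These contributions add up in the quantile, while each call is informative about only one of them. This is the source of the logarithms.

The same construction, with a depth that grows like $L$, applies to discounted problems.

**Theorem 2.** *Let $\lambda<\kappa$. There is a $\Lambda_0(\alpha,\kappa)$ such that for $\Lambda\ge\Lambda_0$ and every $\beta\in[\gamma/2,\gamma)$, the discounted class satisfies*
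$$N^*(\varepsilon,\delta)\ge\varepsilon^{C}\exp\Big(\frac{(\kappa-\lambda)L^2}{\ln(1/\beta)}\Big)\ln(1/\delta)$$
*for all small enough $\varepsilon$, where $C$ depends on $\beta$ and the class parameters.*

Both theorems hold even with one action. When every $\lambda_d$ is zero, Theorem 1 gives the exponent $2\sum_d\kappa_d$. This is also the exponent of sparse sampling with empirical quantiles, so no algorithm improves on it without a condition such as (3).

## 4 Algorithms

We first give an algorithm for one stage, and then apply it recursively.

**Quantile Search for one stage**

Let $s'$ be a random state that costs one call to draw. Suppose that $X=v(s')$ is $(\kappa,\lambda,\Lambda)$-regular, with quantile $q$ and distribution function $F$.

The function $v$ is available only through an *evaluator* with finest precision $h>0$. For every state $s'$ and every $u\ge h$, the procedure $\mathrm{Eval}(s',u)$ returns a number within $u$ of $v(s')$ with probability at least $3/4$. It makes at most $T(u)$ calls, where $T\ge1$ is nonincreasing. Nothing is assumed about its bias. Define

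$$S(h):=\sum_{i=0}^{I}(2^ih)^\lambda\sqrt{T(2^ih)},\qquad I=\max\{0,\lceil\log_2(1/h)\rceil\}.$$

The algorithm has three components.

- *Rounding a coin.* Fix a $C^2$ function $\varphi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Let $A_0$ be a large absolute integer. The procedure $\mathrm{Round}(\text{coin},k)$ sets $n=A_0k$ and draws $\xi$ with $\mathbb P(\xi=r)=2\cdot3^{-r}$ for $r\ge1$. It tosses three independent batches of sizes $n$, $2^{\xi-1}n$, $2^{\xi-1}n$, with means $x_0,x',x''$. It returns the Blanchet–Glynn estimator
$$Z=\varphi(x_0)+\frac{3^\xi}{2}\Big[\varphi\Big(\frac{x'+x''}{2}\Big)-\frac{\varphi(x')+\varphi(x'')}{2}\Big].$$

- *Estimating a rank.* Given a threshold $\theta$ and a precision $u\ge h$, let $J=\max\{0,\lfloor\log_2(1/u)\rfloor\}$ if $\lambda>0$, and $J=0$ if $\lambda=0$. Put $h_i=2^{J-i}u$ for $0\le i\le J$. Each state $s'$ defines the coins
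$$\mathrm{near}_i=\mathbb 1\{|\mathrm{Eval}(s',h_i)-\theta|\le2h_i\},\qquad \mathrm{left}_i=\mathbb 1\{\mathrm{Eval}(s',h_i)\le\theta\}.$$
Every toss runs the evaluator afresh. Algorithm 1 uses these coins to sample the correction to the rank of $\theta$ at precision $h_j$. States far from $\theta$ are usually eliminated before they become expensive.

- *Bisection.* Algorithm 2 adds up the corrections and moves $\theta$ toward $q$. For a slack $w$, it uses the usual multilevel allocation [3]:
$$C_j=\sum_{i=0}^j(j-i+1)h_i^\lambda T(h_i),\qquad \Psi=\sum_{j=0}^J\sqrt{h_j^\lambda C_j},\qquad n_j=\Big\lceil Aw^{-2\kappa}\Psi\sqrt{h_j^\lambda/C_j}\Big\rceil.\tag{4}$$

Here $A$ is a large integer depending on $\kappa,\lambda,\Lambda$. The constant $A'$ below is chosen large after $A$.

**Algorithm 1: Level sample $Y_j$**

**Input:** threshold $\theta$, precision $u$, level $j\in\{0,\dots,J\}$

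1. Draw $s'$. If $j=0$, return $\mathrm{Round}(\mathrm{left}_0,1)$.
2. Set $W=1$ and $k_\lambda=\lceil\lambda\rceil+1$.
3. For $i=0,\dots,j-1$: multiply $W$ by $\mathrm{Round}(\mathrm{near}_i,k_\lambda(j-i))$, and return $0$ if $W=0$.
4. Return $W\cdot[\mathrm{Round}(\mathrm{left}_j,1)-\mathrm{Round}(\mathrm{left}_{j-1},1)]$.

**Algorithm 2: Quantile Search**

**Input:** precision $h>0$, slack $\tau\in(0,1/2]$

1. Draw $A$ states. Estimate the value of each by the median of $A$ runs of $\mathrm{Eval}(\cdot,h+1/4)$. Let $\theta$ be the empirical $\alpha$-quantile of these estimates.
2. Let $w_r=\frac12(3/4)^r$, and let $R$ be the least $r\ge0$ with $w_r\le\tau$.
3. For $r=0,\dots,R-1$, with $w=w_r$ and $u=h+w/4$:
   - Compute $A(R-r)$ independent copies of $\hat F=\sum_{j=0}^J(\text{mean of }n_j\text{ independent samples of }Y_j)$. If a copy would exceed $A'w^{-2\kappa}S(h)^2$ calls, abort it and give it the value $0$.
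   - If the median of the copies is at least $\alpha$, decrease $\theta$ by $w/4$. Otherwise increase $\theta$ by $w/4$.
4. Return $\theta$.

**Theorem 3.** *With probability at least $3/4$, Quantile Search returns a number within $h+\tau$ of $q$. It always makes at most $C\tau^{-2\kappa}S(h)^2$ calls, where $C$ depends only on $\kappa,\lambda,\Lambda$.*

Two features of this result matter below. The guarantee has the same form as the assumption on the evaluator, so the algorithm can be iterated. Also, the loss of precision $\tau$ can be any small fraction of $h$, so discounting can offset it.

**Recursive Planner**

Given an evaluator for $V_{d+1}$, we build one for $V_d$. For each action, run Quantile Search $O(\ln 2K)$ times and take the median. Then substitute these estimates in (1). By Lemma 1(a) in the appendix and a union bound, the result has error at most $\gamma(h+\tau)$ with probability at least $3/4$.

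- With a finite horizon, stage $H$ uses empirical quantiles of the terminal reward. At earlier stages, a requested precision is rounded down to a power of two $u\le1$, and we take $h=\tau=u/2$.
- With discounting, fix $\beta\in(\gamma,1)$ and let $\varepsilon_n=\beta^n/(1-\gamma)$. Evaluator $0$ returns zero. Evaluator $n\ge1$ takes $h=\varepsilon_{n-1}$ and $\tau=\min\{1/2,(\beta/\gamma-1)h\}$. A request for precision $u$ goes to the first evaluator $n$ with $\varepsilon_n\le u$.

The planner outputs the median of $\lceil8\ln(1/\delta)\rceil$ evaluations of the initial state at precision $\varepsilon$.

**Theorem 4.** *On the finite-horizon class, the Recursive Planner is $(\varepsilon,\delta)$-correct, and its number of calls is always*
$$\lesssim\varepsilon^{-2b}L^{2(m-1)}\ln(1/\delta).$$

**Theorem 5.** *On the discounted class, for every $\beta\in(\gamma,1)$, the Recursive Planner is $(\varepsilon,\delta)$-correct and always makes at most*
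$$\varepsilon^{-C}\exp\Big(\frac{(\kappa-\lambda)L^2}{\ln(1/\beta)}\Big)\ln(1/\delta)$$
*calls, where $C$ depends on $\beta$ and the class parameters.*

Theorem 4 matches Theorem 1 up to a constant factor. Letting $\beta\to\gamma$ in Theorems 2 and 5 gives, for fixed $\delta$ and $\Lambda\ge\Lambda_0$,

$$\lim_{\varepsilon\to0}\frac{\ln N^*(\varepsilon,\delta)}{\ln^2(1/\varepsilon)}=\frac{\kappa-\lambda}{\ln(1/\gamma)}.$$

When $\lambda=\kappa$, the bound in Theorem 5 is polynomial in $1/\varepsilon$. Thus polynomial cost is possible if and only if $\lambda=\kappa$. Note also that the planner only simulates from states that it has reached, while the lower bounds allow calls at arbitrary states.

## 5 Case Studies

Table 2 evaluates Theorems 1 and 4 on some three-stage classes.

**Table 2.** Optimal cost for $H=3$ at fixed confidence. The cost of sparse sampling is shown up to logarithms.

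| | $(\kappa_d,\lambda_d)$ for $d=1,2,3$ | $(B_1,B_2,B_3)$ | Optimal cost | Sparse sampling |
|---|---|---|---|---|
| 1 | $(1,1),(1,1),(1,1)$ | $(1,1,1)$ | $\varepsilon^{-2}L^4$ | $\varepsilon^{-6}$ |
| 2 | $(1,0),(1,1),(1,1)$ | $(1,2,2)$ | $\varepsilon^{-4}L^2$ | $\varepsilon^{-6}$ |
| 3 | $(1,1),(2,2),(1,1)$ | $(1,2,1)$ | $\varepsilon^{-4}$ | $\varepsilon^{-8}$ |
| 4 | $(2,2),(1,0),(1,1)$ | $(2,1,2)$ | $\varepsilon^{-4}L^2$ | $\varepsilon^{-8}$ |
| 5 | $(1,0),(2,2),(1,1)$ | $(1,3,2)$ | $\varepsilon^{-6}$ | $\varepsilon^{-8}$ |

In row 3, the whole problem has the same order of cost as its hardest stage alone. Rows 4 and 5 contain the same stages in a different order, and their costs differ polynomially.

Theorem 3 also covers the quantile of a conditional expectation. If the conditional variance is bounded, a sample mean is an evaluator with $T(u)\lesssim1+u^{-2}$. For $\kappa=\lambda=1$, this gives cost $O(\varepsilon^{-2}L^2)$ at fixed confidence. For comparison, [14] obtains $O(\varepsilon^{-2}L^{5/2})$ for root mean square error $\varepsilon$.

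## 6 Conclusion

We have determined the simulation cost of planning with iterated quantiles for every fixed horizon, and characterized when the discounted problem has polynomial cost. Three questions remain.

1. Our finite-horizon bounds match up to constants that depend on $H$ and $K$. We have not determined this dependence.
2. For discounted problems with $\lambda=\kappa$, the optimal degree of the polynomial is unknown.
3. The planner is given the regularity parameters. The cost of adapting to unknown parameters is open.

## Appendix A: Proof of Theorems

We begin with two lemmas that are used more than once.

**Lemma 1.** *(a) If each of $n$ independent estimates lies in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-n/8}$.*

*(b) If $X$ satisfies (2) and $h\le1$, then the empirical $\alpha$-quantile of $n$ independent copies of $X$ is within $h$ of $q$ with probability at least $1-2\exp(-2nh^{2\kappa}/\Lambda^2)$.*

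**Proof of Lemma 1.** For (a), apply Hoeffding's inequality to the number of estimates outside the interval. For (b), apply it to the empirical distribution function at $q-h$ and at $q+h$. ∎

Let $b_d$ and $m_d$ be the bottleneck exponent and multiplicity of the problem formed by stages $d,\dots,H$. Define
$$G_d(u)=u^{-b_d}\big(\log_2(2/u)\big)^{m_d-1}\quad(u\le1),\qquad G_d(u)=1\quad(u>1).$$
This function is nonincreasing and satisfies $G_d(u/2)\asymp G_d(u)$. Also $b_d>0$, $b_H=\kappa_H$ and $m_H=1$.

**Lemma 2.** *Fix $d<H$ and an integer $k_0$ with $0\le k_0\le H$. For all $k\ge k_0$,*
$$2^{k\kappa_d}\sum_{i=k_0}^k2^{-i\lambda_d}G_{d+1}(2^{-i})\asymp G_d(2^{-k}).$$
*If $\lambda_d=0$, this remains true when only the term $i=k$ is kept.*

**Proof of Lemma 2.** The stage exponents of stages $d,\dots,H$ are $\kappa_d$, together with those of stages $d+1,\dots,H$ increased by $\kappa_d-\lambda_d$. The summand equals $2^{i(b_{d+1}-\lambda_d)}(i+1)^{m_{d+1}-1}$. There are three cases.

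- If $b_{d+1}<\lambda_d$, the sum is $\asymp1$, and $(b_d,m_d)=(\kappa_d,1)$.
- If $b_{d+1}=\lambda_d$, the sum is $\asymp(k+1)^{m_{d+1}}$, and $(b_d,m_d)=(\kappa_d,m_{d+1}+1)$.
- If $b_{d+1}>\lambda_d$, the sum has the order of its last term, and $(b_d,m_d)=(\kappa_d-\lambda_d+b_{d+1},m_{d+1})$. This case includes $\lambda_d=0$. ∎

### A.1 Proof of Theorem 1

We first build a pair of regular laws with opposite quantiles. We then arrange such pairs in a tree and bound the information gained from one call.

Let $\alpha_0=\min\{\alpha,1-\alpha\}$ and fix $c\in(0,1]$. A *gadget* of amplitude $\eta\in(0,1/2]$ for the exponents $(\kappa,\lambda)$ is a finite set $U\subset(\eta,1]$ of *types*. Each type $u$ has a weight $p_u>0$ and a bias $z_u\in\{1/2,1/4,1/8,\dots\}$. We require

$$p:=\sum_up_u\le\frac{\alpha_0}{2},\qquad \sum_{u\le\eta+h}p_u\le(2h)^\lambda\ \text{ for all }h>0,\qquad \omega:=\sum_up_uz_u\in\Big[\frac c4\eta^\kappa,\ \eta^\kappa\Big].\tag{5}$$

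**Lemma 3.** *For every gadget, there is an atomless measure $\nu$ of mass $1-p$ on $[-1,1]$ with the following property. For $\sigma=\pm1$, let $\mu_\sigma$ be $\nu$ together with, for each $u\in U$, an atom of mass $p_u(1+\sigma z_u)/2$ at $u$ and an atom of mass $p_u(1-\sigma z_u)/2$ at $-u$. Then $\mu_\sigma$ has quantile $\sigma\eta$ and is $(\kappa,\lambda,\Lambda)$-regular for all $\Lambda\ge\Lambda_0(\alpha,\kappa,c)$.*

**Proof of Lemma 3.** Put $w_-=\alpha-(p+\omega)/2$ and $w_+=1-\alpha-(p+\omega)/2$. Both are at least $\alpha_0/2$, since $\omega\le p/2$. Define $\nu$ on four adjacent intervals by

$$\nu[\eta-t,\eta]=\nu[-\eta,-\eta+t]=\tfrac\omega2(t/\eta)^\kappa\qquad(0\le t\le\eta),$$

$$\nu[\eta,\eta+t]=w_+(2t)^\kappa,\qquad \nu[-\eta-t,-\eta]=w_-(2t)^\kappa\qquad(0\le t\le\tfrac12).$$

Its mass is $1-p$, and
$$\mu_\sigma(-\infty,\sigma\eta]=w_-+\frac{1+\sigma}2\,\omega+\frac{p-\sigma\omega}2=\alpha.$$

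Take $\sigma=1$, the other case being its mirror image, and let $h\in(0,1]$. To the right of $\eta$, we have $\nu(\eta,\eta+h]\ge w_+h^\kappa$. To the left, if $h\le4\eta$, then
$$\nu(\eta-h,\eta]\ge\nu[\eta-h/4,\eta]\ge(c/8)(h/4)^\kappa.$$
If $h>4\eta$, then
$$\nu(\eta-h,\eta]\ge\nu[-\eta-h/2,-\eta]=w_-h^\kappa.$$
Hence the quantile is $\eta$ and (2) holds.

For (3), consider $[\eta-h,\eta+h]$. It receives mass at most $(2h)^\kappa$ from the two outer pieces of $\nu$, at most $h^\kappa$ from the two inner pieces, and at most $(2h)^\lambda$ from the atoms. The total is at most $(2^{\kappa+1}+1)h^\lambda$. ∎

**The tree.** A *design* of depth $n$ consists of a root amplitude and, for each depth $d\le n$ and each amplitude occurring there, a gadget for the exponents of stage $d$. In the finite-horizon problem, $n=H$.

Let $M$ be a large power of two. The root has depth $1$. A node of depth $d<n$ has $M$ children of each type $u$ in its gadget, and these children have amplitude $u/\gamma$.

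Every node $v$ has a sign $\sigma_v$. Given the sign of the root, assign the others from the top down. Among the children of $v$ of type $u$, a uniformly random subset of size $M(1+z_u)/2$ receives the sign $\sigma_v$. The rest receive $-\sigma_v$.

**The MDP.** All actions have the same effect. The states are the nodes and the *plain* states $y\in[-1,1]$.

- A plain state $y$ has reward $y$, and terminal reward $y$. At stage $d$ it moves to a plain state $\zeta$ with $\mathbb P(-t\le\zeta\le0)=\alpha t^{\kappa_d}$ and $\mathbb P(0\le\zeta\le t)=(1-\alpha)t^{\kappa_d}$ for $t\in[0,1]$.
- A node $v$ has reward $0$. It moves to a plain state according to the measure $\nu$ of its gadget, or selects type $u$ with probability $p_u$. If its depth is less than $n$, it then moves to a uniformly random child of type $u$. If its depth is $n$, it moves to the plain state $\sigma_vu$ with probability $(1+z_u)/2$, and to $-\sigma_vu$ otherwise.
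- In the finite-horizon problem, a node behaves like the plain state $0$ at every stage other than its depth.

The variable $\zeta$ is regular with quantile zero, so a plain state $y$ has value $y$. By Lemma 3 and induction from depth $n$, the value of the successor of $v$ has law $\mu_{\sigma_v}$, and a node of amplitude $\eta$ has value $\gamma\sigma_v\eta$. Thus every sign assignment gives an MDP in the class once $\Lambda\ge\Lambda_0$. The states and rewards do not depend on the signs.

**Lemma 4.** *Suppose that the root amplitude satisfies $\gamma\eta>\varepsilon$. Suppose also that, for every sequence of $n$ types that can be followed from the root, the product of the biases is at most $\pi$. Then $N^*(\varepsilon,\delta)\ge\ln(1/\delta)/(144\pi^2)$.*

**Proof of Lemma 4.** Take a correct algorithm with worst-case expected cost $N<\infty$. Run it from the root for at most $N_0=\lfloor4N\rfloor$ calls. Let $E$ be the event that it finishes with a positive output. By correctness and Markov's inequality, $E$ has probability at least $3/4-\delta$ if the root sign is positive, and at most $\delta$ if it is negative.

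Now consider the *independent model*, in which each child of type $u$ copies its parent's sign independently with probability $(1+z_u)/2$. In both models, reveal the signs on the path to a node only when that node is first queried. At most $nN_0$ signs are revealed, and at most $N_0$ in any one group of siblings. So the conditional laws of each new sign in the two models differ by at most $N_0/(M-N_0)$. The laws of the runs therefore differ in total variation by at most $nN_0^2/(M-N_0)$, which is at most $\delta$ for large $M$.

Let $\mathbb P_\pm$ be the laws of the run in the independent model, for the two root signs. Then $\mathbb P_+(E)\ge1/2$ and $\mathbb P_-(E)\le2\delta$. By data processing and $\delta\le1/16$,

$$\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\ge\tfrac12\ln\frac1{2\delta}-\ln2\ge\tfrac18\ln\frac1\delta.\tag{6}$$

We next bound this divergence from above. Only calls at nodes of depth $n$ have outcomes that depend on the signs. Let $\ell_v$ be the log-likelihood ratio, for $\sigma_v=1$ against $\sigma_v=-1$, of the outcomes seen so far in the subtree of $v$. The algorithm's own choices cancel from the likelihood ratio of the run, whose logarithm is therefore $\ell_{\mathrm{root}}$.

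At a node $v$ of depth $n$, an outcome of type $u$ changes $\ell_v$ by $2\,\mathrm{artanh}(z_u)\le3z_u$ in absolute value. An outcome drawn from $\nu$ leaves it unchanged. At smaller depths, conditional independence gives

$$\ell_v=\sum_{v'\text{ child of }v}\psi_{z(v')}(\ell_{v'}),\qquad \psi_z(x)=\ln\frac{1+z\tanh(x/2)}{1-z\tanh(x/2)},$$

where $z(v')$ is the bias of the type of $v'$. With $t=\tanh(x/2)$,
$$0\le\psi_z'(x)=\frac{z(1-t^2)}{1-z^2t^2}\le z.$$

A call affects only the ancestors of the queried node. It therefore changes $\ell_{\mathrm{root}}$ by an increment $D$ with $|D|\le3\pi$. Since $\mathbb E_+[e^{-D}\mid\text{past}]=1$, Hoeffding's lemma gives $\mathbb E_+[D\mid\text{past}]\le(3\pi)^2/2$. Summing over at most $4N$ calls yields $\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le18N\pi^2$. Comparing with (6) proves the lemma. ∎

**The finite-horizon design.** The amplitudes at depth $d$ will be powers of two no larger than $2^{d-H-1}$. For such an $\eta$, let

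$$U_d(\eta)=\begin{cases}\{1\}&\text{if }d=H,\\ \{2\eta\}&\text{if }d<H\text{ and }\lambda_d=0,\\ \{2\eta,4\eta,\dots,2^{d-H}\}&\text{otherwise.}\end{cases}$$

Set $\Gamma_{H+1}=1$ and
$$\Gamma_d(\eta)=\eta^{-\kappa_d}\sum_{u\in U_d(\eta)}u^{\lambda_d}\,\Gamma_{d+1}(u).$$
Then $\Gamma_H=G_H$, and Lemma 2 gives $\Gamma_d\asymp G_d$ by induction.

Let $c_d=\frac{\alpha_0}2(1-2^{-\lambda_d})$ if $\lambda_d>0$, and $c_d=\alpha_0/2$ otherwise. Put $p_u=c_du^{\lambda_d}$. Let $z_u$ be the largest power of two not exceeding $\Gamma_{d+1}(u)/(2\Gamma_d(\eta))$. Since $u^{\lambda_d}\ge\eta^{\kappa_d}$, we have $z_u\le1/2$.

We check (5). If $\lambda_d=0$, there is one type and the first two conditions are immediate. If $\lambda_d>0$, they follow by summing a geometric series, using that $2\eta\le u\le\eta+h$ implies $u\le2h$. The definition of $\Gamma_d$ gives $\omega\in[c_d\eta^{\kappa_d}/4,\ c_d\eta^{\kappa_d}/2]$, which is the third condition with $c=c_d$.

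Choose as root amplitude the power of two $\eta\in(\varepsilon,2\varepsilon]$. The upper bounds on the biases telescope along every path, so Lemma 4 applies with $\pi=1/\Gamma_1(\eta)$. Hence
$$N^*(\varepsilon,\delta)\gtrsim G_1(\varepsilon)^2\ln(1/\delta)\asymp\varepsilon^{-2b}L^{2(m-1)}\ln(1/\delta).\qquad∎$$

*Remark.* When all $\kappa_d=\lambda_d=1$, the hard instances can be given densities. Let a move to a child of type $u$ also draw an independent reward, uniform on $[-u/4,u/4]$, which is recorded in the new state and paid there. This spreads the atoms over disjoint intervals outside $[-\eta,\eta]$, and changes neither the quantiles nor the likelihood ratios. Each law then has a density bounded above and below within distance $1/4$ of its quantile.

### A.2 Proof of Theorem 2

Let $\rho=\gamma/\beta\in(1,2]$. Choose $\bar\eta\in(0,1/2]$ with $\bar\eta^{\kappa-\lambda}(\rho-1)^{-\lambda}\le1/2$. Put $\eta_d=(2\varepsilon/\gamma)\beta^{1-d}$, and let $n$ be the largest index with $\eta_n\le\bar\eta$. Then $n=L/\ln(1/\beta)+O(1)$.

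At depth $d$, use the amplitude $\eta_d$ and the single type $u=\rho\eta_d$. The children then have amplitude $u/\gamma=\eta_{d+1}$. Put
$$p_u=\tfrac{\alpha_0}2\big((\rho-1)\eta_d\big)^\lambda,$$
and let $z_u$ be the largest power of two not exceeding $\eta_d^{\kappa-\lambda}(\rho-1)^{-\lambda}$.

Since $u-\eta_d=(\rho-1)\eta_d$, the first two conditions of (5) hold. Also $\omega\in[\alpha_0\eta_d^\kappa/4,\ \alpha_0\eta_d^\kappa/2]$, so the third holds with $c=\alpha_0$. In particular, $\Lambda_0$ does not depend on $\beta$.

We have $\gamma\eta_1>\varepsilon$ and $\eta_d\le\beta^{n-d}$. So Lemma 4 applies with
$$\pi=\beta^{(\kappa-\lambda)n(n-1)/2}(\rho-1)^{-\lambda n}.$$
This gives $\ln(\pi^{-2})\ge(\kappa-\lambda)L^2/\ln(1/\beta)-O(L)$, as required. ∎

### A.3 Proof of Theorem 3

We analyze the rounding procedure, then the level samples, and finally the bisection. In this subsection, constants depend only on $\kappa,\lambda,\Lambda$.

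**Lemma 5.** *On a coin with heads probability $p$, the procedure $\mathrm{Round}(\cdot,k)$ makes $5A_0k$ tosses in expectation. Its output satisfies $\mathbb EZ=\varphi(p)$ and $\mathbb EZ^2\lesssim1$. If $p\le1/4$, then $\mathbb P(Z\ne0)\le2^{-k}$ and $\mathbb EZ^2\le2^{-k}$. If $p\ge3/4$, then $\mathbb EZ^2\le1+2^{-k}$.*

**Proof of Lemma 5.** The expected number of tosses is $n(1+\sum_{r\ge1}2(2/3)^r)=5n$.

Let $D_r$ be the bracket in the definition of $Z$, given $\xi=r$. Taylor's theorem gives $|D_r|\lesssim(x'-x'')^2$. The fourth central moment of a mean of $N$ tosses is $O(N^{-2})$, so $\mathbb ED_r^2\lesssim4^{-r}$. Hence
$$\mathbb EZ^2\le2\,\mathbb E\varphi(x_0)^2+\sum_{r\ge1}3^r\,\mathbb ED_r^2\lesssim1.\tag{7}$$

Write $\bar x_N$ for a mean of $N$ tosses. Then $\mathbb ED_r=\mathbb E\varphi(\bar x_{2^rn})-\mathbb E\varphi(\bar x_{2^{r-1}n})$. So $\mathbb EZ=\mathbb E\varphi(\bar x_n)+\sum_r\mathbb ED_r$ telescopes to $\varphi(p)$.

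If $p\le1/4$, Hoeffding's inequality gives $\mathbb P(\bar x_N>1/3)\le e^{-N/72}$. We have $|D_r|\le1$, and $D_r=0$ unless $x'$ or $x''$ exceeds $1/3$. By (7) and a union bound, both $\mathbb EZ^2$ and $\mathbb P(Z\ne0)$ are at most
$$2e^{-n/72}+2\sum_{r\ge1}3^re^{-2^{r-1}n/72}\lesssim e^{-n/72}.$$
This is at most $2^{-k}$ when $A_0$ is large. If $p\ge3/4$, the same argument gives $\mathbb E(Z-1)^2\le2^{-k}$, and $\mathbb EZ=1$. ∎

Fix $\theta$ and $u$, and write $\Delta=|X-\theta|$. Given $s'$, the coin $\mathrm{near}_i$ has heads probability at least $3/4$ if $\Delta\le h_i$, and at most $1/4$ if $\Delta>3h_i$. The calls to Round in Algorithm 1 are conditionally independent given $s'$. Returning early does not change the value of their product.

**Claim 1.** $F(\theta-u)\le\sum_{j=0}^J\mathbb EY_j\le F(\theta+u)$.

**Proof of Claim 1.** Let $f_i=\varphi(\mathbb P(\mathrm{left}_i=1\mid s'))\in[0,1]$. Then $f_i=1$ if $X\le\theta-h_i$, and $f_i=0$ if $X>\theta+h_i$.

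By Lemma 5, $\mathbb E[Y_0\mid s']=f_0$. For $j\ge1$,
$$\mathbb E[Y_j\mid s']=(f_j-f_{j-1})\prod_{i<j}\varphi\big(\mathbb P(\mathrm{near}_i=1\mid s')\big).$$
If $\Delta>h_{j-1}$, then $f_j=f_{j-1}$. If $\Delta\le h_{j-1}$, every factor of the product equals one. In both cases, $\mathbb E[Y_j\mid s']=f_j-f_{j-1}$. The sum in the claim is therefore $\mathbb Ef_J$, and $h_J=u$. ∎

**Claim 2.** *If $|\theta-q|\le4u$, then $\mathbb EY_j^2\lesssim h_j^\lambda$, and one sample of $Y_j$ costs $\lesssim C_j$ calls in expectation.*

**Proof of Claim 2.** By (3),
$$\mathbb P(\Delta\le3h_l)\le\mathbb P(|X-q|\le7h_l)\lesssim h_l^\lambda\qquad(0\le l\le J).$$
Also $1\lesssim h_0^\lambda$, because $h_0>1/2$ whenever $\lambda>0$.

Let $t_i=\#\{l<i:\Delta>3h_l\}$. The indices counted form a final segment of $\{0,\dots,i-1\}$, so $t_i=t<i$ implies $\Delta\le3h_{i-1-t}$. Hence $\mathbb P(t_i=t)\lesssim2^{\lambda t}h_i^\lambda$. This also holds for $t=i$, since $2^{\lambda i}h_i^\lambda=h_0^\lambda$. As $k_\lambda\ge\lambda+1$, we obtain

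$$\mathbb E\,2^{-k_\lambda t_i}\lesssim h_i^\lambda.\tag{8}$$

Condition on $s'$. By Lemma 5, factor $l$ of $W$ has second moment at most $1+2^{-(j-l)}$ if $\Delta\le h_l$, and at most $2^{-k_\lambda}$ if $\Delta>3h_l$. At most two indices fall in neither case. Their factors have bounded second moments, as does the final bracket. Thus $\mathbb E[Y_j^2\mid s']\lesssim2^{-k_\lambda t_j}$, and (8) gives the first assertion.

Again by Lemma 5, the first $i$ factors are all nonzero with conditional probability at most $2^{-k_\lambda t_i}$. By (8), the algorithm reaches factor $i$ with probability $\lesssim h_i^\lambda$, and reaches step 4 with probability $\lesssim h_j^\lambda$. Given that they are reached, these cost $\lesssim(j-i)T(h_i)$ and $\lesssim T(h_j)$ in expectation. The initial draw costs $1\lesssim h_0^\lambda T(h_0)$. Summing gives the second assertion. ∎

**Claim 3.** *Suppose that $|\theta-q|\le h+w$ at the start of a round. Then each copy of $\hat F$, with aborting, satisfies*
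$$F(\theta-u)-g<\hat F<F(\theta+u)+g,\qquad g:=(w/4)^\kappa/\Lambda,$$
*with probability at least $3/4$.*

**Proof of Claim 3.** Claim 2 applies because $h+w\le4u$. First ignore aborting. By (4),
$$\mathrm{Var}(\hat F)\lesssim\sum_jh_j^\lambda/n_j\le w^{2\kappa}/A.$$
For large $A$, Claim 1 and Chebyshev's inequality show that the stated inequalities fail with probability at most $1/8$. Fix such an $A$.

The expected cost of the copy is $\lesssim w^{-2\kappa}\Psi^2+\sum_jC_j$. Since $h_j\ge u\ge w/4$ and $\lambda\le\kappa$,
$$\sum_jC_j\le u^{-\lambda}\Psi^2\lesssim w^{-2\kappa}\Psi^2.$$
By subadditivity of the square root,
$$\Psi\le\sum_{i=0}^Jh_i^\lambda\sqrt{T(h_i)}\sum_{j=i}^J2^{-\lambda(j-i)/2}\sqrt{j-i+1}\lesssim\sum_{i=0}^Jh_i^\lambda\sqrt{T(h_i)}.$$
The inner sum is bounded because either $\lambda>0$ or $J=0$.

To compare this with $S(h)$, take any $x$ with $h\le x\le\max\{1,h+1/4\}$. Let $l$ be the largest integer with $2^lh\le x$. Then $0\le l\le I$, and since $T$ is nonincreasing,

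$$x^\lambda\sqrt{T(x)}\le2^\lambda(2^lh)^\lambda\sqrt{T(2^lh)}.\tag{9}$$

The numbers $h_i$ lie in this range and give distinct values of $l$. So $\Psi\lesssim S(h)$, and the expected cost is $\lesssim w^{-2\kappa}S(h)^2$. For large $A'$, Markov's inequality bounds the probability of aborting by $1/8$. ∎

**Correctness.** We show that, with probability at least $3/4$, the bound $|\theta-q|\le h+w_r$ holds after $r$ rounds for every $r\le R$.

Consider step 1. By Lemma 1, for large $A$, the following two events hold together with probability at least $7/8$: the empirical quantile of the true values is within $1/4$ of $q$, and all $A$ estimates have error at most $h+1/4$. An order statistic moves by at most the largest change in the data. So $|\theta-q|\le h+w_0$.

Suppose the bound holds at the start of round $r$. By Lemma 1(a), the median of the copies satisfies the inequalities of Claim 3 except with probability $e^{-A(R-r)/8}$. For large $A$, these probabilities sum to at most $1/8$. Assume that the inequalities hold.

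If $q>\theta+h+w/2$, then (2) gives $F(\theta+u)\le F(q-w/4)\le\alpha-g$, so the median is below $\alpha$. A median of at least $\alpha$ therefore implies
$$q\in[\theta-h-w,\ \theta+h+w/2].$$
This interval has center $\theta-w/4$ and radius $h+3w/4$.

Likewise, if $q<\theta-h-w/2$, then $F(\theta-u)\ge F(q+w/4)\ge\alpha+g$, so the median is above $\alpha$. A median below $\alpha$ therefore places $q$ within $h+3w/4$ of $\theta+w/4$.

In both cases the bound is preserved, so the output is within $h+w_R\le h+\tau$ of $q$.

**Cost.** Step 1 costs $\lesssim T(h+1/4)\lesssim S(h)^2$ by (9). Because copies are aborted, round $r$ always costs $\lesssim(R-r)w_r^{-2\kappa}S(h)^2$. Since $w_r>\tau(4/3)^{R-1-r}$ for $r<R$, the total is $\lesssim\tau^{-2\kappa}S(h)^2$. ∎

### A.4 Proof of Theorem 4

We show by backward induction that the planner gives an evaluator for $V_d$ whose cost at precision $u$ is at most a constant multiple of $G_d(u)^2$.

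For $d=H$, this follows from Lemma 1(b) and a union bound over the actions.

For $d<H$, it suffices to treat a power of two $u\le1$, since $G_d(u/2)\asymp G_d(u)$. With $h=\tau=u/2=2^{-k}$, the error is at most $u$ with probability at least $3/4$. By Theorem 3, the induction hypothesis and Lemma 2, the cost is

$$\lesssim\Big(2^{k\kappa_d}\sum_{i=0}^k2^{-i\lambda_d}G_{d+1}(2^{-i})\Big)^2\asymp G_d(u)^2.$$

Finally, $G_1(\varepsilon)^2\asymp\varepsilon^{-2b}L^{2(m-1)}$, and by Lemma 1(a) the median of $\lceil8\ln(1/\delta)\rceil$ evaluations fails with probability at most $\delta$. ∎

### A.5 Proof of Theorem 5

Here constants may also depend on $\beta$. Evaluator $0$ has error at most $\varepsilon_0$, because $|V|\le1/(1-\gamma)$. Evaluator $n$ only requests precisions of at least $\varepsilon_{n-1}$, so it only calls evaluators $k<n$. By induction and Theorem 3, with probability at least $3/4$ its error is at most $\gamma(h+\tau)\le\beta\varepsilon_{n-1}=\varepsilon_n$.

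We construct a nondecreasing sequence $T_n$ bounding the cost of evaluator $n$, starting from $T_0=1$.

For evaluator $n$, we have $\tau\gtrsim\varepsilon_n$. Every precision $2^ih$ that appears in $S(h)$ is at most $\max\{h,2\}\le2\varepsilon_0$. If such a precision is served by evaluator $k$, it lies between $\varepsilon_k$ and $\max\{2,1/\beta\}\,\varepsilon_k$. Each $k$ therefore accounts for a bounded number of terms of $S(h)$. By Theorem 3, we may take

$$\sqrt{T_n}=C_0\,\varepsilon_n^{-\kappa}\,\Sigma_{n-1},\qquad \Sigma_n:=\sum_{k=0}^n\varepsilon_k^\lambda\sqrt{T_k},$$

for a large constant $C_0$, and this sequence is nondecreasing.

It follows that $\Sigma_n=(1+C_0\varepsilon_n^{\lambda-\kappa})\Sigma_{n-1}$, and so
$$\ln\Sigma_n-\ln\Sigma_{n-1}\le(\kappa-\lambda)\,n\ln(1/\beta)+O(1).$$
Summing gives $\ln T_n\le(\kappa-\lambda)n^2\ln(1/\beta)+O(n)$.

Precision $\varepsilon$ is served by evaluator $n=L/\ln(1/\beta)+O(1)$, for which
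$$\ln T_n\le\frac{(\kappa-\lambda)L^2}{\ln(1/\beta)}+O(L).$$
Taking the median of $\lceil8\ln(1/\delta)\rceil$ evaluations and applying Lemma 1(a) completes the proof. ∎
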